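\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fx}{\mathfrak{x}}
\newcommand{\fy}{\mathfrak{y}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tI}{\mathrm{I}}
\newcommand{\tII}{\mathrm{II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Exact symmetry of minimizing arcs]{The Exact Symmetry of Minimizing Arcs at Hidden and Non-Hidden Minima of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
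We study the squared loss of a two-layer ReLU network with $d$ Gaussian inputs and $d$ neurons, trained against an orthonormal target. Arjevani proposed to tell hidden (type I) minima from type II minima by the symmetry of the arcs along which the loss is minimized. He bounded this symmetry from above at minima of isotropy $\Delta(S_{d-p}\times S_p)$ with $p\in\{0,1\}$. For large $d$ we construct minima of both types for every $p\le d/2$. We then determine the exact isotropy of all minimizing arcs, outside narrow windows around finitely many thresholds in $p$. The arcs separate the two types for every fixed $p\ge1$, but not for $p=0$. At type I minima their symmetry changes at $p\approx1.65\sqrt d$, and beyond $p\approx0.449\,d$ they break no symmetry for either type.
\end{abstract}
\maketitle

\section{Introduction}

Gradient methods reach some local minima of a training loss and avoid others, and one would like to see the difference in the local geometry of the loss. A standard test case is a two-layer ReLU network with Gaussian inputs, whose labels come from an orthonormal target network of the same size. With the second layer set to ones, as in \cite{A23}, the loss is
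\begin{equation}\label{loss}
\cL(W)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^d\ip{W_i}{x}_+-\sum_{i=1}^d(x_i)_+\Big)^2 .
\end{equation}
Here $W\in M(d,d)$ has rows $W_i$, and $u_+=\max\{u,0\}$. The loss is invariant under the group $S_d\times S_d$ of row and column permutations. The stabilizer of $W$ is its \emph{isotropy group}, and $\Delta$ denotes the diagonal embedding of a subgroup of $S_d$.

Safran and Shamir \cite{SS} gave a computer-assisted proof that \eqref{loss} has spurious minima for $6\le d\le20$. Arjevani and Field observed that such minima have large isotropy groups \cite{AF19}. They constructed families with isotropy $\Delta(S_{d-p}\times S_p)$ as Puiseux series in $1/d$ and computed their Hessian spectra up to $O(d^{-1/2})$ \cite{AF20a,AF20b,AF21}. A family $C_p^{\tII}$ of \emph{type II} lies near $\diag(I_{d-p},-I_p)$, and a family $C_p^{\tI}$ of \emph{type I} lies near the negative of this matrix. Their results cover $p\le2$ for type I and $p\le3$ for type II; a family of critical points with two equal blocks is mentioned in \cite{AF22}. Huang, Loureiro and Sarao Mannelli \cite{HLS} recently reduced the critical point equations, for any number of anti-aligned neurons, to a system of fixed size. Their description is conditional on the existence of real solutions, and they test stability numerically.

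Type I minima are not found by stochastic gradient descent in experiments, and are called \emph{hidden} in \cite{A23}. To characterize them, that paper considers, at a minimum $C$, the quantities
\[
m(r)=\min_{\|W-C\|=r}\cL(W),\qquad M(r)=\max_{\|W-C\|=r}\cL(W)
\]
(Frobenius norm), and the \emph{tangency arcs} along which they are attained. Its main result \cite[Theorem 2]{A23} treats $p\in\{0,1\}$. It says that the arcs giving $m(r)$ retain at most $S_{d-p-2}$ of the factor $S_{d-p}$ for type I, and at most $S_{d-p-1}$ for type II.\footnote{We read that theorem along the chain of groups $S_j\times S_1^{d-j}$, as in Theorem 1 and Section 4 of \cite{A23}.} The proof locates the lowest Hessian eigenspace. That space contains directions of many isotropy types, so the proof gives an upper bound, and attainment is left to numerical observation. The later paper \cite{A24} describes the isotropy groups of tangency arcs of \emph{generic} invariant functions, which does not decide which arcs minimize $\cL$.

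We remove the restriction on $p$ and replace the upper bound by an equality.
\begin{itemize}[leftmargin=*]
\item For one $d_0$, all $d\ge d_0$ and all $0\le p\le d/2$, we construct nondegenerate minima $C_p^{\tI}$ and $C_p^{\tII}$. We compute their loss and the bottom of their spectrum uniformly in $p$ (Theorem \ref{thm:min}). In particular there is a local minimum next to every signed permutation matrix.
\item We find the exact isotropy of every point attaining $m(r)$ or $M(r)$ for small $r$ (Theorem \ref{thm:arcs} and Table \ref{tab}). For $m(r)$ this needs the third and fourth derivatives of the loss, and we exclude narrow windows around the transitions.
\item We delimit the criterion of \cite{A23}. Its bound is attained at $C_0^{\tI}$, $C_1^{\tI}$ and $C_1^{\tII}$, but not at $C_0^{\tII}$. Its type I pattern persists up to $p\sim c_*\sqrt d$ and no further, where
\[
c_*=\frac{\pi(\pi+2)}{4(\pi-1)(\pi-2)} .
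\]
Its type II pattern does not extend to $p=2$: for $2\le p\le0.08\,d$ the minimizing arcs keep all of $S_{d-p}$.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{cclcl}
\toprule
&Type&Range&$V_0$&Isotropy\\
\midrule
1&I&$p\le(c_*-\eta)\sqrt d$&$\fx_1$&$\Delta(S_{d-p-2}\times S_1^2\times S_p)$\\
2&I&$(c_*+\eta)\sqrt d\le p\le(\alpha_*-\eta)d$&$\fs_1$&$\Delta(S_{d-p-1}\times S_1\times S_p)$\\
3&II&$p=0$&$\fx_1+\fs_1$&$\Delta(S_{d-2}\times S_1^2)$\\
4&II&$p=1$&$\fs_1$&$\Delta(S_{d-2}\times S_1^2)$\\
5&II&$2\le p\le(\alpha_*-\eta)d$, $J(p/d)\le-\eta$&$\fs_2$&$\Delta(S_{d-p}\times S_{p-1}\times S_1)$\\
6&II&$2\le p\le(\alpha_*-\eta)d$, $J(p/d)\ge\eta$&$\fs_1$&$\Delta(S_{d-p-1}\times S_1\times S_p)$\\
7&I, II&$(\alpha_*+\eta)d\le p\le d/2$&$\ft$&$\Delta(S_{d-p}\times S_p)$\\
\bottomrule
\end{tabular}
\medskip
\caption{The representations occurring in the lowest Hessian eigenspace $V_0$, and the exact isotropy of the arcs giving $m(r)$. The margin $\eta>0$ is arbitrary. The constant $\alpha_*$ and the function $J$ are defined in Section \ref{sec:planar}.}
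\label{tab}
\end{table}

\section{Framework: a planar problem and the selection of arcs}

Throughout,
\[
\alpha=\frac pd\le\frac12,\quad \tau=\sqrt{\frac{\alpha}{1-\alpha}},\quad \eps=d^{-1/2},\quad \delta=\alpha+\eps,\quad \kappa=\frac\pi2-1 .
\]
Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend on neither $d$ nor $p$, and $d$ is large. We put $\iota=-1$ for type I and $\iota=1$ for type II, and write $\Sigma=\iota\diag(I_{d-p},-I_p)$ and $\Gamma=\Delta(S_{d-p}\times S_p)$. All proofs are in the appendices.

\subsection{Isotypic components}
Let $B_1,B_2$ be the two blocks of indices, of sizes $n_1=d-p$ and $n_2=p$. Let $H_k\subset\RR^d$ consist of the vectors supported on $B_k$ with zero sum, and let $E$ consist of the vectors constant on each block. Listing the values on the two blocks, $E$ has the orthonormal bases
\[
a=\eps(1;-1),\ a^\perp=\eps(\tau;1/\tau)\qquad\text{and}\qquad b=\eps(1;1),\ b^\perp=\eps(-\tau;1/\tau).
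\]
For $p=0$ we have $a=b$ and we set $a^\perp=b^\perp=0$. The isotypic components of $\Gamma$ in $M(d,d)$ are as follows; see \cite{AF20b,A23}.
\begin{itemize}[leftmargin=*]
\item $\ft$: the matrices fixed by $\Gamma$.
\item $\fs_k$, for $n_k\ge2$: the span of $xv^\top$, $vy^\top$ and $\diag(v)$, with $x,y\in E$ and $v\in H_k$.
\item $\fx_k$, for $n_k\ge3$: the skew matrices on $B_k\times B_k$ with zero row sums.
\item $\fy_k$, for $n_k\ge4$: the symmetric matrices on $B_k\times B_k$ with zero diagonal and zero row sums.
\item $\fm$, for $p\ge2$: the span of $v_1v_2^\top$ and $v_2v_1^\top$, with $v_k\in H_k$.
\end{itemize}
We use the same symbols for the underlying representations, which are absolutely irreducible. The Hessian at a point fixed by $\Gamma$ preserves each component $\mathfrak v$. We write $\lambda(\mathfrak v)$ for the least eigenvalue of $2\pi\nabla^2\cL$ on $\mathfrak v$.

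\subsection{A planar problem}\label{sec:planar}
Puiseux series are suited to fixed $p$. We use instead a limit problem on the plane $E$, in which $\alpha$ is a parameter. A point $y\in\RR^2$ stands for $y_1b+y_2b^\perp$. Let $0\le\nu\le\kappa$ and $z=(s,t)$, with $t>0$, solve
\begin{equation}\label{planar}
(1+\nu)s=2\kappa\sqrt{\alpha(1-\alpha)},\qquad \nu t=\kappa(1-2\alpha),\qquad s^2+t^2=1+\nu-\kappa .
\end{equation}
Define
\begin{gather*}
\mu=\nu-\kappa,\qquad \beta=\frac{\kappa+\nu t}{1+\nu},\qquad \gamma=\beta\,\frac{1+\nu+\beta}{1+\nu+t},\\
g_1=\big(\iota-1+\beta\tau^2,\ \tau(2-\gamma\tau^2)\big),\qquad g_2=(\beta-1-\iota,\ -\gamma\tau),\\
j_k(y)=|g_k||y|^2+\ip{g_k}{y}^2/|g_k|\qquad(j_k=0\text{ if }g_k=0).
\end{gather*}
The vector $\eps g_k$ will be the displacement of the neurons in $B_k$. Let $\lambda_\ft$ and $\lambda_\fs$ be the least eigenvalues of the respective quadratic forms
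\[
\nu|y|^2+y_1^2+2\ip zy^2\ \text{ on }\RR^2,\qquad
\nu\xi^2+\kappa|y|^2+y_1^2+(\xi+\ip zy)^2\ \text{ on }\RR\times\RR^2 .
\]
Let $(\xi^*,y^*)$ be a unit eigenvector for $\lambda_\fs$, and put $J(\alpha)=j_1(y^*)-j_2(y^*)$.

\begin{lemma}\label{lem:planar}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The solution of \eqref{planar} exists and is unique, and $\nu,t,\beta,\gamma$ are analytic in $\alpha\in[0,\frac12]$. We have $s=\beta\tau$, $t=1-\gamma\tau^2>0.32$ and $0<\beta,\gamma<0.73$. Also $-\mu\asymp\alpha$ and $\mu=-4\alpha/(\pi c_*)+O(\alpha^2)$.
\item Both $\lambda_\fs$ and $\lambda_\ft$ are positive, $\lambda_\fs$ is simple, $y^*\ne0$, and $\lambda_\fs<\kappa$ for $\alpha>0$. There is $\alpha_*\in(0,\frac12)$ such that $\lambda_\fs-\lambda_\ft$ has the sign of $\alpha-\alpha_*$.
\item For type I, $J>0$ on $[0,\frac12]$. For type II, $J$ is negative on $[0,0.08]$, has finitely many zeros, and is positive somewhere in $(0,\alpha_*)$.
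\end{enumerate}
\end{lemma}

\subsection{Selecting arcs inside an eigenspace}
The next lemma is a form of the equivariant Lyapunov--Schmidt reduction; see \cite{GSS}, and \cite{A24} for higher-order terms in the study of tangency arcs. Let a finite group $\Gamma$ act orthogonally on a Euclidean space. Let $f$ be an invariant $C^2$ function near $0$ with $f(0)=0$ and $\nabla f(0)=0$. Let $\lambda$ be the least eigenvalue of $H=\frac12\nabla^2f(0)$, let $V_0$ be its eigenspace, and let $S$ be the unit sphere of $V_0$. Let $X_r$ be the set of minimizers of $f$ on the sphere of radius $r$.

\begin{lemma}\label{lem:select}
\textup{(a)} If $\Gamma$ fixes $V_0$ pointwise, then it fixes $X_r$ pointwise for small $r$.

\textup{(b)} Define $\Psi$ on $S$ in either of the following situations.
\begin{enumerate}[label=(\roman*)]
\item $f(Y)=\ip{HY}Y+f_3(Y)+e(Y)$, where $f_3$ is $C^2$ and positively homogeneous of degree $3$, and $\nabla^2e(Y)=O(\|Y\|^2)$. Put $\Psi=f_3$.
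\item $f$ is analytic with Taylor terms $f_j$, and $f_3$ vanishes on $V_0$. Put $\Psi=f_4-\frac14\ip{\nabla f_3}{(H-\lambda)^{-1}\nabla f_3}$, with the inverse taken on $V_0^\perp$.
\end{enumerate}
Suppose that all global minimizers of $\Psi$ on $S$ are nondegenerate. Then for small $r$ there is an equivariant injection of $X_r$ into the set of these minimizers. In particular, this map preserves isotropy groups.
\end{lemma}

\section{Main results: minima for all $p$ and the symmetry of their arcs}

\begin{theorem}\label{thm:min}
There is $d_0$ with the following property. For $d\ge d_0$, $0\le p\le d/2$ and $X\in\{\tI,\tII\}$, the loss has a local minimum $C_p^X$ with isotropy $\Gamma$ such that all entries of $C_p^X-\Sigma$ are $O(1/d)$. Its Hessian eigenvalues are bounded below by a positive absolute constant. Except for $C_0^{\tII}=I_d$ it is spurious, and
\[
4\pi\cL(C_p^X)=\kappa\big((1-\alpha)|g_1|^2+\alpha|g_2|^2\big)+s^2+\tfrac12\mu^2+O(\eps).
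\]
Whenever the components occur, we have, up to $O(\eps^2)$,
\begin{equation}\label{bulk}
\lambda(\fx_k)=\kappa-\eps|g_k|,\qquad\lambda(\fy_k)=\kappa+2-\eps|g_k|,\qquad\lambda(\fm)=\kappa-\tfrac\eps2(|g_1|+|g_2|).
\end{equation}
For $p\ge1$,
\begin{gather}
\lambda(\fs_k)=\lambda_\fs+O(\eps),\qquad \lambda(\fs_2)-\lambda(\fs_1)=\eps J(\alpha)+O(\eps^2),\label{std}\\
\lambda(\fs_k)=\kappa+\tfrac12\big(\mu-\eps|g_2|-\eps j_k(b^\perp)\big)+O(\delta^2).\label{stdsmall}
\end{gather}
For fixed $p$, any sequence of critical points fixed by $\Gamma$, with entries within $O(1/d)$ of those of $\Sigma$, equals $C_p^X$ for large $d$.
\end{theorem}

By the last assertion, the families of \cite{AF21,A23} are among ours. Every signed permutation matrix lies in the orbit of some $\Sigma$, which gives the following.

\begin{corollary}
For $d\ge d_0$ there is a nondegenerate local minimum within $O(1/d)$, entrywise, of every signed permutation matrix. Hence $\cL$ has at least $(2^d-1)\,d!$ spurious minima.
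\end{corollary}

The limiting losses of the two types agree at $\alpha=\frac12$. By continuity, every value between the type II level $0$ and the type I level $\frac12-\frac1\pi$ is therefore a limit of losses of local minima.

\subsection{Exact symmetry of the extremal arcs}

\begin{theorem}\label{thm:arcs}
For every $\eta>0$ there is $d_1$ such that the following holds for $d\ge d_1$, $0\le p\le d/2$, $C=C_p^X$ and $0<r<r_0(d)$.
\begin{enumerate}[label=\Alph*.,leftmargin=*]
\item In each range of Table \ref{tab}, every point attaining $m(r)$ has isotropy group conjugate to the group listed. In rows 1 and 3 there are exactly $(d-p)(d-p-1)$ such points.
\item Every point attaining $M(r)$ has isotropy group $\Delta(S_{d-p}\times S_p)$.
\end{enumerate}
\end{theorem}

The mechanism behind A is the nonsmoothness of the ReLU. A neuron that makes a small angle $\theta$ with the axis of its target contributes $-\frac23\theta^3$ to $4\pi\cL$. At our minima $\theta\lesssim d^{-1/2}$, so this term has a negative fourth derivative of size at least $\sqrt d$. When cubic terms are absent it dominates, and it forces the perturbation to concentrate on as few neurons as possible.

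\section{Numerical values and comparison with known expansions}

The approximations in this section are not used in the proofs. We have $c_*\approx1.652$ and $\alpha_*\approx0.449$. For type II, $J$ changes sign near $\alpha=0.113$.

At $\alpha=0$ our formulas reproduce the published coefficients. For example, for fixed $p\ge2$ the off-diagonal entries of the small block of $C_p^{\tII}$ are asymptotic to
\[
\frac{2+\gamma-\beta}{d}=\frac{2(\pi^3+4\pi^2-12\pi+16)}{\pi^2(\pi+2)\,d},
\]
the value found for $p=2,3$ in \cite[Theorem 1]{AF21}. Formulas \eqref{bulk} and \eqref{stdsmall} give the least Hessian eigenvalue $\frac{\pi-2}{4\pi}-\frac1{\pi\sqrt d}$ at $C_0^{\tI}$ and $C_1^{\tI}$, and $\frac{\pi-2}{4\pi}-\frac1{\pi^2\sqrt d}$ at $C_1^{\tII}$, up to $O(1/d)$. These agree with \cite[Table 2]{A23}. For type II and fixed $p\ge2$ the correction doubles, to $-\frac2{\pi^2\sqrt d}$. The least $\fs_1$-eigenvalue at $C_1^{\tI}$ has the correction $-\frac{\pi-1}{\pi^2\sqrt d}$. This term is not displayed in \cite{A23}, and it does not affect the conclusion drawn there.

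\section{Concluding remarks and future work}

For $2\le p=o(d)$, away from the window at $c_*\sqrt d$, Theorem \ref{thm:arcs} gives a simple criterion: the minimizing arcs break $S_{d-p}$ at type I minima and preserve it at type II minima. The criterion fails once $p/d$ is large enough, since rows 2, 6 and 7 give the same groups for both types.

Three points are left open. We have not made $d_0$ and $d_1$ explicit. We have not treated the transition windows, where two components compete. We have not proved that $J$ has only one zero for type II, although Theorem \ref{thm:arcs} does not depend on this. Our results are also local, and they do not explain why gradient methods avoid type I minima.

\appendix

\section{Proof of Lemma \ref{lem:planar}}

(a) Eliminating $\alpha$ from \eqref{planar} gives $(1+\nu)^2s^2+\nu^2t^2=\kappa^2$, that is,
\[
s^2=\frac{\kappa^2-\nu^2(1+\nu-\kappa)}{1+2\nu},\qquad t^2=1+\nu-\kappa-s^2 .
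\]
As $\nu$ runs over $[0,\kappa]$, $s^2$ decreases from $\kappa^2$ to $0$, and $t^2$ increases from $1-\kappa-\kappa^2>0.103$ to $1$. So $\nu t$ increases from $0$ to $\kappa$ with positive derivative. This gives existence, uniqueness, analyticity and $-\mu\asymp\alpha$. It also shows that $\nu$ decreases with $\alpha$.

Since $\kappa+\nu t=2\kappa(1-\alpha)$, we have $s=\beta\tau$. Also
\[
(1-t)(1+\nu+t)=s^2+\kappa-\nu t=s^2+2\kappa\alpha=\tau^2\beta(1+\nu+\beta),
\]
so $1-t=\gamma\tau^2$. Next, $\beta\le\frac{\kappa+\nu}{1+\nu}\le\frac{2\kappa}{1+\kappa}=2-\frac4\pi<0.73$, and $\beta$ lies between $\kappa$ and $t$. If $t\ge\kappa$ then $\gamma\le\beta$. Otherwise $\gamma\le\kappa(1+\kappa)/1.32<0.73$. Finally $\mu=s^2+t^2-1=(\beta^2-2\gamma)\tau^2+\gamma^2\tau^4$, and at $\alpha=0$,
\[
2\gamma-\beta^2=\frac{16(\pi-1)(\pi-2)}{\pi^2(\pi+2)}=\frac4{\pi c_*}.
\]

(b) At $\alpha=0$ we have $\lambda_\ft=\kappa+1$. The second form then has eigenvalues $\kappa,\kappa+1,\kappa+2$, and $(\xi^*,y^*)=\pm(-1,0,1)/\sqrt2$. Let $\alpha>0$. Both forms are rank-one perturbations of diagonal forms. Hence $\lambda_\ft=\nu+u$ and $\lambda_\fs=\nu+u'$, where $u\in(0,1)$ and $u'\in(0,\kappa-\nu)$ are the unique roots in these intervals of
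\[
\frac{t^2}{u}=\frac12+\frac{s^2}{1-u},\qquad
\frac1{u'}=1+\frac{s^2}{\kappa+1-\nu-u'}+\frac{t^2}{\kappa-\nu-u'} .
\]
The eigenvalue $\lambda_\fs$ is simple, and
\begin{equation}\label{ystar}
y^*\ \text{ is a nonzero multiple of }\ \Big(\frac s{\kappa+1-\lambda_\fs},\ \frac t{\kappa-\lambda_\fs}\Big).
\end{equation}
When $\nu$ increases, $s^2$ decreases while $t^2$ and $s^2+t^2$ increase. So $u$ increases. The right side of the second equation increases at fixed $u'$, so $u'$ decreases. Thus $\lambda_\fs-\lambda_\ft$ is strictly increasing in $\alpha$. It is negative at $\alpha=0$. At $\nu=0$ we have $u\le2t^2<0.21$, and substitution shows $u'>0.4$. This gives $\alpha_*$.

(c) Let $\hat y=y^*/|y^*|$, chosen with nonnegative coordinates. For type I the coordinates of $g_2$ have opposite signs, so $|\ip{g_2}{\hat y}|\le0.73$. Therefore
\[
j_2(\hat y)\le0.73\sqrt{1+\tau^2}+0.73,\qquad j_1(\hat y)\ge|g_1|\ge(2-0.73\tau^2)\sqrt{1+\tau^2}.
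\]
The function $(1.27-0.73\tau^2)\sqrt{1+\tau^2}$ is log-concave in $\tau^2\in[0,1]$ and exceeds $0.76$ at both ends. Hence $J>0$.

For type II, $|g_1|=\tau|z+(0,1)|\le2\tau$. For $\alpha\le0.08$ this gives $j_1(\hat y)\le4\tau<1.27<j_2(\hat y)$. Since $J$ is analytic on $[0.08,\frac12]$, it has finitely many zeros. Now take $\nu=\frac14$. To three decimals, $z=(0.435,0.700)$, $g_1=(0.317,1.238)$ and $g_2=-(1.403,0.412)$. Here $u>\frac12$, so $\lambda_\ft>\kappa$ and $\alpha<\alpha_*$. By \eqref{ystar} and $\kappa-\lambda_\fs<\kappa-\nu$, we have $0\le\hat y_1/\hat y_2<0.16$. Hence $j_1(\hat y)>2.4$ and $j_2(\hat y)<1.8$. \qed

\section{Proof of Lemma \ref{lem:select}}

(a) At $Y\in X_r$ we have $\nabla f(Y)=2\lambda'Y$, with $\lambda'\to\lambda$ uniformly as $r\to0$. The same equation holds at $gY$ for $g\in\Gamma$. Subtract the two equations and pair with $Z=Y-gY$. This gives $\ip{HZ}Z=(\lambda+o(1))\|Z\|^2$. Since $Z\perp V_0$, it follows that $Z=0$.

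(b) Put $h=r^{1/2}$ in case (i) and $h=r$ in case (ii). Write points of the sphere as
\[
Y=r\big(\sqrt{1-h^2\|Z\|^2}\,Y_0+hZ\big),\qquad Y_0\in S,\ Z\perp V_0,
\]
and let $\Phi_r(Y_0,Z)=(f(Y)-\lambda r^2)/(rh)^2$. In both cases $\Phi_r=\ip{(H-\lambda)Z}Z+O(1+\|Z\|)$, with constants depending on $f$. Comparison with $Z=0$ shows that $Z$ stays bounded on $X_r$. On bounded sets, $\Phi_r$ converges in $C^2$ as $r\to0$. The limits in the two cases are
\[
\ip{(H-\lambda)Z}Z+f_3(Y_0),\qquad\ip{(H-\lambda)Z}Z+\ip{\nabla f_3(Y_0)}Z+f_4(Y_0).
\]
Each limit is a positive definite quadratic in $Z$ with minimum value $\Psi(Y_0)$. Its global minimizers therefore correspond equivariantly to those of $\Psi$, and they are nondegenerate and finite in number. Choose small disjoint balls around them, permuted by $\Gamma$. For small $r$, every minimizer of $\Phi_r$ lies in one of these balls, and $\Phi_r$ is strictly geodesically convex on each. Sending a minimizer to the center of its ball gives the injection. \qed

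\section{Proof of Theorem \ref{thm:min}}

For a matrix $Y$, let $Y^\circ$ be its diagonal part and $Y'=Y-Y^\circ$. The rows of $Y$ and $Y'$ are $Y_i$ and $Y_i'$. The map $U\mapsto\Sigma U$ is a $\Gamma$-equivariant isometry, so we may work with $F(U)=4\pi\cL(\Sigma U)$ near $U=I$.

\subsection{An exact formula for the loss}
We use the standard splitting $u_+=(u+|u|)/2$, whose two parts are orthogonal by parity (see, e.g., \cite{KR}). By the arc-cosine kernel formula \cite{CS}, vectors $v,v'$ with cosine $c$ satisfy
\[
\tfrac\pi2\,\mathbb E|\ip vx||\ip{v'}x|=|v||v'|\big(\sqrt{1-c^2}+c\arcsin c\big)=|v||v'|\big(1+\tfrac12c^2+h_4(c)\big),
\]
where $h_4(c)=O(c^4)$ is analytic for $|c|<1$. Put $\rho_i=|U_i|$ and $G=(UU^\top)'$. Expanding the square in \eqref{loss} and collecting the terms that involve a single row, we get, for $U_{ii}>0$,
\begin{equation}\label{F}
\begin{split}
F(U)={}&\frac{\pi d}2|\iota U^\top a-b|^2+\Big(\sum_i\rho_i-d\Big)^2+\kappa\|U-I\|^2\\
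&-\sum_i\psi(U_{ii},|U_i'|)+\sum_{i\ne j}\frac{G_{ij}^2}{2\rho_i\rho_j}+\mathcal R(U),
\end{split}
\end{equation}
where
\begin{align*}
\psi(u,x)&=2\Big(x-u\arctan\frac xu\Big)-\frac{(\sqrt{u^2+x^2}-u)^2}{\sqrt{u^2+x^2}}=\frac{2x^3}{3u^2}+\sum_{j\ge4}\psi_j\,x^ju^{1-j}\quad(x<u),\\
\mathcal R(U)&=\sum_{i\ne j}\Big[\rho_i\rho_j\,h_4\Big(\frac{G_{ij}}{\rho_i\rho_j}\Big)-2\rho_i\,h_4\Big(\frac{U_{ij}}{\rho_i}\Big)\Big].
\end{align*}

\subsection{The critical points}
For $i\in B_k$, $j\in B_l$ and $i\ne j$, write $U_{ij}=\Xi_{kl}/d$ and $U_{ii}=1+\chi_k/d$. Introduce three more unknowns $\ell=(\ell_1,\ell_2)$ and $\ell_0$ by the equations
\[
\tfrac\pi2(U^\top\Sigma\one-\one)_j=\ell_l/d,\qquad \textstyle\sum_i\rho_i-d=\ell_0/d .
\]
Substitute them into the gradients of the first two terms of \eqref{F}. Put $D=\diag(1-\alpha,\alpha)$, $\sigma=(\iota,-\iota)$ and $\Upsilon=\Xi+\Xi^\top+\Xi D\Xi^\top$. For bounded values of the nine unknowns,
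\[
G_{ij}=\Upsilon_{kl}/d+O(d^{-2}),\qquad\rho_i=1+\big(\chi_k+\tfrac12(\Xi D\Xi^\top)_{kk}\big)/d+O(d^{-2}).
\]
The fifth term of \eqref{F} has gradient $\sum_j\big(2G_{ij}U_j/(\rho_i\rho_j)-G_{ij}^2U_i/(\rho_i^3\rho_j)\big)$ in $U_i$. The gradients of the $\psi$-terms and of $\mathcal R$ have entries $O(\eps^3)$. So the three equations above, together with $\frac d2\nabla F=0$, take the form
\begin{gather}
\Xi^\top D\sigma+\sigma-\one=0,\qquad \sigma\ell^\top+\kappa\Xi+\Upsilon+\Upsilon D\Xi=0,\label{E1}\\
\sigma_k\ell_k+\ell_0+\kappa\chi_k+(\Upsilon D\Xi-\tfrac12\Upsilon D\Upsilon)_{kk}=0,\qquad \textstyle\sum_kD_{kk}\big(\chi_k+\tfrac12(\Xi D\Xi^\top)_{kk}\big)=0,\label{E2}
\end{gather}
up to errors $O(\eps)$. Each error is $\eps$ times a function, with uniformly bounded derivatives, of the unknowns and of the seminorms $\sqrt d\,|U_i'|$. So the errors also have Lipschitz constants $O(\eps)$.

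We claim that \eqref{E1} and \eqref{E2} have a solution that is analytic in $\alpha\in[0,\frac12]$ and has invertible Jacobian. The equations \eqref{E2} are affine and invertible in $(\chi_1,\chi_2,\ell_0)$, so it suffices to treat \eqref{E1}.

Let $\alpha>0$. Let $\hat U-I$ be the $d\times d$ block-constant matrix with entries $\Xi_{kl}/d$. On $E$, \eqref{E1} says that $\iota\hat U^\top a=b$ and that $\kappa(\hat U-I)+(\hat U\hat U^\top-I)\hat U$ has range in $\RR a$; the latter matrix then determines $\ell$. The first condition means $\hat U|_E=\iota ab^\top+a^\perp z^\top$ for some $z\in E$. The second becomes
\[
\kappa(z-a^\perp)+\ip zb\,b+(|z|^2-1)z=0 .
\]
Since $a^\perp=(2\sqrt{\alpha(1-\alpha)},\,1-2\alpha)$ in the basis $b,b^\perp$, this is \eqref{planar}. Its Jacobian $\nu I+bb^\top+2zz^\top$ has least eigenvalue $\lambda_\ft>0$. By Lemma \ref{lem:planar}(a), the rows of $\hat U-I$ in $B_k$ equal $\eps g_k$. Thus $\Xi_{k1}=\ip{g_k}{(1,-\tau)}$ and $\Xi_{k2}=\ip{g_k}{(1,1/\tau)}$, and these are analytic up to $\alpha=0$.

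At $\alpha=0$ the system \eqref{E1} is triangular. The first equation gives $\Xi_{11}=\iota-1$ and $\Xi_{12}=\iota+1$. The entries $11,21,12,22$ of the second are then, in this order, affine equations for $\ell_1,\Xi_{21},\ell_2,\Xi_{22}$, with coefficients $\iota,\kappa+1,\iota,\kappa+2$. So the solution is unique and the Jacobian is invertible. This proves the claim.

By compactness the inverse Jacobians are uniformly bounded. The contraction principle now gives, for $d\ge d_0$ and all $p$, a solution of the exact system within $O(\eps)$ of the limit solution. It is unique in a ball of fixed radius. If $p\le1$, some unknowns and their equations are absent: $\Xi_{22}$ for $p=1$, and all those with an index $2$ for $p=0$. In that case we replace $\alpha$ by $0$, at a cost $O(1/d)$, and delete them. The remaining system is still invertible, by the triangular structure.

This defines $C_p^X=\Sigma U$. Its isotropy group contains $\Gamma$ and is contained in that of $\Sigma$, which is $\Gamma$. For the last assertion of the theorem, note that if $\Xi$ and $\chi$ are bounded, then the gradient equations bound $\ell$ and $\ell_0$. The unknowns then converge to the unique solution at $\alpha=0$, and local uniqueness applies. In particular $C_0^{\tII}=I$.

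From now on $U$ is the exact solution and $\hat U$ is the limit solution. Let $\bar U-I$ and $\bar G$ be the block-constant matrices that agree with $U$ and $G$ off the diagonal. For $p=1$, take their last entries from $\hat U-I$ and $\hat U\hat U^\top-I$. Then $U-\bar U$ and $G-\bar G$ have operator norm $O(\eps^2)$, and
\begin{equation}\label{approx}
\bar U-\hat U\ \text{ and }\ \bar G-(\hat U\hat U^\top-I)\ \text{ have entries }O(\eps^3).
\end{equation}
Since $\|a^\perp\|_1^2\le4\alpha d$, it follows that
\[
\bar\mu:=\ip{\bar Ga^\perp}{a^\perp}=\mu+O(\alpha\eps),\qquad\ip{\bar Ga}a=O(\eps),\qquad U_i'=\eps g_k+O(\eps^2)\quad(i\in B_k).
\]
Also $\hat Ub^\perp=ta^\perp$ and $|\det\hat U|=t$, so $\bar U^{-1}$ is bounded in operator norm. Except at $C_0^{\tII}$, no row $U_i'$ vanishes: we have $|g_2|\gtrsim1$ for both types, $|g_1|\gtrsim1$ for type I, and $\Xi_{12}>1$ for type II. So in these cases $F$ is analytic near $U$.

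By \eqref{F}, $F(U)=\kappa\|\hat U-I\|^2+\frac12\|\hat U\hat U^\top-I\|^2+O(\eps)$, which is the stated loss. Also $F(U)\ge(\kappa-O(\eps))\|U-I\|^2$, so the loss is positive when $U\ne I$.

\subsection{Taylor terms}
Let $F_j(Y)$ be the term of degree $j$ in $F(U+Y)$. Then $F_2$ is the quadratic form of $2\pi\nabla^2\cL$, and we put $Q(Y)=F_2(Y)-\kappa\|Y\|^2$. Extend $j_k$ to $\RR^d$ by the same formula, and define
\[
N=(UY^\top+YU^\top)',\quad \dot\rho_i=\frac{\ip{U_i}{Y_i}}{\rho_i},\quad c_i=\frac{\ip{U_i'}{Y_i'}}{|U_i'|},\quad \Theta(Y)=\sum_k\sum_{i\in B_k}j_k(Y_i').
\]
The linear form $\sum_i\dot\rho_i$ is invariant, so it vanishes on $\ft^\perp$.

\begin{lemma}\label{lem:taylor}
Let $\|Y\|=1$. There is a bilinear form $\mathcal B$ of norm $O(\eps)$ such that
\begin{equation}\label{Q}
Q(Y)=\frac{\pi d}2|Y^\top a|^2+\Big(\sum_i\dot\rho_i\Big)^2+\frac12\|N\|^2+\ip{\bar GY}Y-\eps\Theta(Y)+\mathcal B(Y^\circ,N)+O(\eps^2).
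\end{equation}
If $U\ne I$ and $Y\perp\ft$, then
\begin{align}
F_3(Y)&=\ip N{YY^\top}-\sum_i\Big(c_i|Y_i'|^2-\frac{c_i^3}3\Big)+O\Big((\|N\|+\eps)(\|Y^\circ\|+\eps)+\eps\max_i|c_i|\Big),\label{F3}\\
F_4(Y)&=-\sum_i\frac{(|Y_i'|^2-c_i^2)^2}{4U_{ii}^2|U_i'|}+O(1).\label{F4}
\end{align}
\end{lemma}

\begin{proof}
We expand each term of \eqref{F} along $U+\omega Y$. The coefficient of $\omega^l$ in $\rho_i^{\pm1}$ is $O(|Y_i|^l)$. For $l=1$ it is $O(|\dot\rho_i|)$, and $|\dot\rho|\lesssim\|Y^\circ\|+\eps$. Since $\sum\rho_i-d=O(\eps^2)$, the second term contributes $(\sum\dot\rho_i)^2+O(\eps^2)$ in degree $2$. On $\ft^\perp$ it contributes $O(\eps^2)$ in degree $3$ and $O(1)$ in degree $4$.

In the fifth term, with $K=YY^\top$, the numerator is, entrywise,
\[
G^2+2\omega GN+\omega^2(N^2+2GK)+2\omega^3NK+\omega^4K^2 .
\]
We have $\rho_i=1+O(\eps^2)$, and $\|G\|,\|N\|,\|K\|=O(1)$. The rows of $G$ have norm $O(\eps)$, so $\sum_{ij}|G_{ij}M_{ij}u_i|\lesssim\eps\|M\||u|$ for any matrix $M$ and vector $u$. In degree $2$ we therefore get $\frac12\|N\|^2+\ip{\bar GY}Y+\mathcal B+O(\eps^2)$, with $\mathcal B=-2\sum G_{ij}N_{ij}Y_{ii}$. In degree $3$ we get $\ip NK$ and the first error in \eqref{F3}. In degree $4$ we get $O(1)$.

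Each summand of $\mathcal R$ has the form $(\theta_{ij}+\omega\phi_{ij}(\omega))^4e_{ij}(\omega)$. Here $\theta_{ij}=O(\eps^2)$, and on a complex disc of fixed radius the functions are holomorphic, with $e_{ij}=O(1)$ and $\sum|\phi_{ij}|^2=O(1)$. The sum $\sum|\theta_{ij}|^{4-l}|\phi_{ij}|^l$ is $O(\eps^4)$ for $l\le2$, $O(\eps^2)$ for $l=3$ and $O(1)$ for $l=4$. By Cauchy's estimates, $\mathcal R$ contributes $O(\eps^4)$, $O(\eps^2)$ and $O(1)$ in degrees $2$, $3$ and $4$.

Finally, the terms of degrees $2,3,4$ of $\frac23|U_i'+\omega Y_i'|^3$ are
\[
|U_i'|(|Y_i'|^2+c_i^2),\qquad c_i|Y_i'|^2-\tfrac13c_i^3,\qquad (|Y_i'|^2-c_i^2)^2/(4|U_i'|).
\]
We have $|U_i'|=O(\eps)$ and $U_{ii}=1+O(\eps^2)$. By the series for $\psi$, its terms of degrees $2$ and $3$ differ from the first two of these by $O(\eps^2|Y_i|^2)$ and $O(\eps|Y_i|^3)$. Its term of degree $4$ differs from $U_{ii}^{-2}$ times the third by $O(|Y_i|^4)$. The difference in degree $3$ vanishes when $Y_{ii}=c_i=0$, because $\psi$ is then even in $\omega$. So that difference is $O(\eps(|Y_{ii}|+|c_i|)|Y_i|^2)$. The map $x\mapsto|x|I+xx^\top/|x|$ is Lipschitz in operator norm, so replacing $U_i'$ by $\eps g_k$ in degree $2$ costs $O(\eps^2)$.
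\end{proof}

The error in \eqref{Q} is a quadratic form, so \eqref{Q} may be polarized. We have $\ip{\bar GY}Y=\bar\mu|Y^\top a^\perp|^2+O(|Y^\top a|)$. Hence, for $\|Y\|=1$,
\begin{equation}\label{low}
Q(Y)\ge d|Y^\top a|^2+\tfrac14\|N\|^2+\bar\mu|Y^\top a^\perp|^2-O(\eps\|Y'\|^2+\eps^2).
\end{equation}
In particular $Q(Y)\ge-O(\delta)$.

\subsection{The spectrum}
On $\fx_k$, $\fy_k$ and $\fm$ the diagonal vanishes, and all rows and columns are orthogonal to $E$. There \eqref{Q} reads
\[
Q(Y)=\tfrac12\|Y+Y^\top\|^2-\eps\sum_k|g_k|\sum_{i\in B_k}|Y_i|^2+O(\eps^2),
\]
which gives \eqref{bulk}.

\begin{lemma}\label{lem:std}
Let $p\ge1$ and $n_k\ge2$. Then \eqref{std} and \eqref{stdsmall} hold. The eigenspace of $\lambda(\fs_k)$ in $\fs_k$ is the image of an equivariant linear isometry $v\mapsto Y(v)$ defined on $H_k$. For unit $v$,
\[
Y(v)=\xi^*a^\perp v^\top+vy^{*\top}+O(\eps^{1/2}),\qquad Y(v)^\circ=O(\eps^{1/2}).
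\]
\end{lemma}

\begin{proof}
Fix a unit vector $v\in H_k$. By Schur's lemma it suffices to diagonalize $Q$ on the space of matrices
\[
Y=Z+\zeta R,\qquad Z=xv^\top+vy^\top\quad(x,y\in E),\qquad R=(I-aa^\top)\diag(v),
\]
which the Hessian preserves. Note that $R=\diag(v)+O(\eps)$. Put $w=x+\bar Uy$ and $\xi=\ip x{a^\perp}$. For bounded $x,y,\zeta$ we have $Y^\top a=\ip axv$ and
\begin{equation}\label{Nw}
N=(wv^\top+vw^\top)'+O(\eps|\zeta|+\eps^2),\qquad\|Z^\circ\|\le|w|/\sqrt{n_k}+O(\eps).
\end{equation}
Moreover $\frac12\|(wv^\top+vw^\top)'\|^2=|w|^2-2w_i^2$ for $i\in B_k$, and $w_i^2\le|w|^2/n_k$. If $n_k\ge3$, this quantity is at least $|w|^2/3$, and the coordinates $x,y,\zeta$ are $O(\|Y\|)$. If $n_k=2$, there is a relation $\one_{B_k}v^\top+v\one_{B_k}^\top=2\diag(v)$. We use it to make $w$ vanish on $B_k$, and the same two facts then hold.

\emph{Step 1: a reduced form.} Put $\bar g=\alpha|g_1|+(1-\alpha)|g_2|$ and
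\[
q(\xi,y)=(\bar\mu-\eps\bar g)\xi^2+|\xi a^\perp+\bar Uy|^2,\qquad q_k(\xi,y)=q(\xi,y)-\eps j_k(y).
\]
Suppose that $x,y,\zeta$ are bounded, $\ip ax=O(\eps^2)$ and $w=O(\delta)$. Since $\delta/\sqrt{n_k}\le2\eps$, we get $Z^\circ=O(\eps)$ and $Y'=Z+O(\eps)$. Hence $\Theta(Y)=\bar g\xi^2+j_k(y)+O(\eps)$. The entries of $a^\perp$ are at most $p^{-1/2}$, so
\[
\ip{\bar GY}Y=\bar\mu\big(\xi+O(|\zeta|p^{-1/2})\big)^2+O(\eps^2)=\bar\mu\xi^2+O(\eps\sqrt\alpha\,|\zeta|+\eps^2).
\]
Also $\frac12\|N\|^2+\mathcal B=|w|^2+O(\eps\delta|\zeta|+\eps^2)$. Therefore
\begin{equation}\label{red}
Q(Y)=q_k(\xi,y)+O(\eps\sqrt\delta\,|\zeta|+\eps^2),\qquad\|Y\|^2=\xi^2+|y|^2+\zeta^2+O(\eps|\zeta|+\eps^2).
\end{equation}

\emph{Step 2: the least eigenvalue $-\Lambda_k$ of $q_k$.} Up to $O(\eps)$, the form $q+\kappa(\xi^2+|y|^2)$ is the one defining $\lambda_\fs$. That eigenvalue is simple, with a gap that is uniform in $\alpha$. First-order perturbation theory gives
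\[
-\Lambda_k=\lambda_{\min}(q)-\eps j_k(y^*)+O(\eps^2),\qquad\lambda_{\min}(q)=\lambda_\fs-\kappa+O(\eps),
\]
with eigenvector $(\xi^*,y^*)+O(\eps)$. We may also view $q_k$ as an $O(\delta)$ perturbation of $|\xi a^\perp+\bar Uy|^2$. The kernel of this form is spanned by $(1,-\bar U^{-1}a^\perp)=(1,-b^\perp)+O(\delta)$, and its other eigenvalues are $\gtrsim1$. Hence
\[
-\Lambda_k=\tfrac12\big(\mu-\eps|g_2|-\eps j_k(b^\perp)\big)+O(\delta^2),
\]
and the eigenvector has $w=O(\delta)$. Testing on the kernel vector gives $\Lambda_k\gtrsim\eps\bar g-\bar\mu\gtrsim\delta$.

\emph{Step 3: comparison.} Put $\Lambda=\kappa-\lambda(\fs_k)$. Applying \eqref{red} to the eigenvector of $q_k$, with $\zeta=0$, gives $\Lambda\ge\Lambda_k-O(\eps^2)$. Together with \eqref{low}, this shows $\Lambda\asymp\delta$.

Let $Y$ be a unit eigenvector of $Q$ for $-\Lambda$. Pairing the eigenvalue equation with $av^\top$ gives $\ip ax=O(\eps^2)$. Now pair it with $\tilde Y=v(\bar U^{-1}w)^\top$, which satisfies $\tilde Y^\top a=0$ and $\bar G\tilde Y=0$. By \eqref{Q} and \eqref{Nw},
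\begin{equation}\label{test}
\tfrac12\|(wv^\top+vw^\top)'\|^2=\eps\Theta(Y,\tilde Y)-\Lambda\ip Y{\tilde Y}+O\big(\eps(|\zeta|+|w|+\eps)|w|\big).
\end{equation}
So $w=O(\delta)$, and \eqref{red} applies to $Y$. We absorb the term $\eps\sqrt\delta|\zeta|$ into $\frac12\Lambda\zeta^2+O(\eps^2)$. The identity $Q(Y)+\Lambda\|Y\|^2=0$ then yields
\[
\big[q_k(\xi,y)+\Lambda_k(\xi^2+|y|^2)\big]+(\Lambda-\Lambda_k)(\xi^2+|y|^2)+\tfrac12\Lambda\zeta^2\le O(\eps^2).
\]
Each of the three terms is at least $-O(\eps^2)$, so each is $O(\eps^2)$. Thus $\zeta^2=O(\eps^2/\delta)=O(\eps)$, then $\Lambda=\Lambda_k+O(\eps^2)$, and $(\xi,y)=\pm(\xi^*,y^*)+O(\eps)$. This holds for every unit eigenvector, so the eigenvalue is simple on our space. The lemma follows from Step 2.
\end{proof}

\begin{lemma}\label{lem:triv}
There is an absolute $\alpha_0\in(0,\alpha_*)$ such that $\lambda(\ft)\ge\kappa-O(\eps^2)$ for $\alpha\le\alpha_0$, and
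\[
\min\{\kappa,\lambda_\ft\}-O(\eps)\le\lambda(\ft)\le\lambda_\ft+O(\eps)\qquad\text{for }\alpha\ge\alpha_0 .
\]
If $p=0$, then also $\lambda(\fs_1)\ge\kappa-O(\eps^2)$.
\end{lemma}

\begin{proof}
Let $Y\in\ft$ be a unit matrix with $Q(Y)\le0$. By \eqref{low}, $Y^\top a=O(\eps)$. Write $Y=Z+L$, with $Z$ block-constant and $L$ diagonal, taking $Z_{dd}=0$ if $p=1$. Both are bounded. Also $La$ and $N(L)$ are $O(\eps)$, and $\alpha|La^\perp|^2=O(\eps^2)$. With $y=Z^\top a^\perp$ and $w=\hat Uy$, we get
\[
Z=a^\perp y^\top+O(\eps),\qquad N=(a^\perp w^\top+wa^{\perp\top})'+O(\eps).
\]
We claim that $|y|\lesssim\|N\|+\eps$. If $p\ge2$, deleting the diagonal of a block-constant matrix leaves at least half of its squared norm, and the claim follows. If $p=1$, then $a^\perp$ is within $O(\eps)$ of the last coordinate vector, and the last entries of $y$ and $w$ are $O(\eps)$. So the deleted diagonal is $O(\eps)$. If $p=0$, then $y=0$.

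Now \eqref{low} gives $Q(Y)\ge\frac14\|N\|^2-O(\delta\|N\|^2+\eps^2)$. This is at least $-O(\eps^2)$ when $\delta$ is small, which proves the first bound.

Let $\alpha\ge\alpha_0$. Then bounded block-constant matrices have diagonals of norm $O(\eps)$, and $La^\perp=O(\eps)$. Hence $|y|^2\le1+O(\eps)$, and by \eqref{Q},
\[
Q(Y)\ge\mu|y|^2+\ip by^2+2\ip zy^2-O(\eps)\ge(\lambda_\ft-\kappa)|y|^2-O(\eps).
\]
For the upper bound, let $y$ be a unit eigenvector for $\lambda_\ft$. Test on $a^\perp y^\top-\frac ud(I-aa^\top)$, where $u=O(1)$ is chosen so that $\sum\dot\rho_i=0$. The first two terms of \eqref{Q} vanish, and the correction has norm $O(\eps)$.

Finally let $p=0$, and let $Y=\xi av^\top+\xi'va^\top+\zeta\diag(v)$ be a unit matrix with $|v|=1$ and $Q(Y)\le0$. Then $\xi=O(\eps)$ by \eqref{low}, and $N=\iota\xi'(av^\top+va^\top)+O(\eps)$. So $\|Y'\|\lesssim\|N\|+\eps$, and \eqref{low} gives $Q(Y)\ge-O(\eps^2)$.
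\end{proof}

All eigenvalues of $F_2$ are thus at least $\min\{\kappa,\lambda_\fs,\lambda_\ft\}-O(\eps)$. By Lemma \ref{lem:planar}(b) and compactness, this is bounded below by a positive constant. Theorem \ref{thm:min} is proved. \qed

\section{Proof of Theorem \ref{thm:arcs}}

Points near $C$ have isotropy groups inside $\Gamma$. So we may apply Lemma \ref{lem:select} to $f(Y)=F(U+Y)-F(U)$.

\subsection{Part B}
On $\ft^\perp$, $F_2$ is $\frac{\pi d}2|Y^\top a|^2$ plus a form of norm $O(1)$. Up to $O(1/d)$, its top eigenvalue there is therefore the maximum of $F_2(av^\top)$ over unit $v\perp E$. By \eqref{Q}, this is at most $\frac{\pi d}2+\kappa+1+O(\eps)$. On the other hand $\bar Ub=\iota a+sa^\perp+O(\eps)$, so $F_2(ab^\top)\ge\frac{\pi d}2+\kappa+2-O(\eps)$. Hence the top eigenspace lies in $\ft$, and Lemma \ref{lem:select}(a) applies to $-f$.

\subsection{The lowest eigenspace}
For bounded $p$, the eigenvalues $\lambda(\fs_2)$ and $\lambda(\fx_2)$ agree up to $O(\eps^2)$. They need a finer comparison.

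\begin{lemma}\label{lem:rot}
If $p\ge3$, then $\lambda(\fs_2)<\lambda(\fx_2)$.
\end{lemma}

\begin{proof}
Consider bounded $Y\in\fs_2+\fx_2$ with $Y^\top a=0$ and $UY^\top$ skew. Then $N=0$ and $\dot\rho=0$, and $c_i=0$ for $i\in B_1$ by symmetry. On $U_i^\perp$, the quadratic term of $\psi$ is invariant under the orthogonal maps that fix $U_i$ and the $i$th coordinate vector. So it equals $\theta|Y_i|^2+\theta'c_i^2$, where $\theta,\theta'=|U_i'|+O(\eps^2)$ depend only on the block. In particular $\theta'>0$ on $B_2$. The expansions in the proof of Lemma \ref{lem:taylor}, with only $\mathcal R$ estimated, now give
\[
Q(Y)=\ip{\tilde GY}Y-\sum_k\theta_k\sum_{i\in B_k}|Y_i|^2-\theta'\sum_{i\in B_2}c_i^2+O(\eps^4).
\]
Here $\theta_k=O(\eps)$, and $\tilde G$ is the block-constant matrix with off-diagonal entries $G_{ij}/(\rho_i\rho_j)$. This formula applies to $\fx_2$ and gives $\lambda(\fx_2)=\kappa-\theta_2+O(\eps^4)$.

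Take a unit $v\in H_2$, so that $Uv=uv$ for a scalar $u$. Let $Y=a^\perp v^\top-u\,v(U^{-1}a^\perp)^\top\in\fs_2$. Then $Y$ is bounded, $Y^\top a=0$, $UY^\top$ is skew, and $\sum_{i\in B_1}|Y_i|^2=\alpha$. Using \eqref{approx} and $\alpha\ge\eps^2$,
\[
F_2(Y)-\lambda(\fx_2)\|Y\|^2\le\ip{\tilde Ga^\perp}{a^\perp}+O(\alpha\eps+\eps^4)=\mu+O(\alpha\eps)<0.\qedhere
\]
\end{proof}

We now verify the column $V_0$ of Table \ref{tab}, leaving row 3 to Section \ref{sec:rows}. By compactness it suffices to treat sequences $d\to\infty$ that stay in one row and along which $\alpha$ converges.

Suppose that the limit is positive. Then $\lambda(\fs_k)\to\lambda_\fs<\kappa$, while the eigenvalues in \eqref{bulk} are at least $\kappa-o(1)$. By Lemmas \ref{lem:planar}(b) and \ref{lem:triv}, $\ft$ is strictly lowest if the limit exceeds $\alpha_*$. If the limit is less than $\alpha_*$, then $\ft$ lies strictly above both $\fs_k$, and by \eqref{std} the sign of $J$ decides between $\fs_1$ and $\fs_2$.

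Suppose that $\alpha\to0$ and the type is I. Then $|g_1|\to2$ and $|g_2|\to2-\frac4\pi$. So $\fx_1$ lies strictly below $\ft,\fx_2,\fy_k$ and $\fm$, and also below $\fs_1$ if $p=0$. Since $J>0$, $\fs_1$ lies below $\fs_2$. For $p\ge1$, \eqref{stdsmall} and Lemma \ref{lem:planar}(a) give
\[
\lambda(\fs_1)-\lambda(\fx_1)=\frac2\pi\Big(\eps-\frac\alpha{c_*}\Big)+o(\delta).
\]
This is positive in row 1 and negative in row 2.

Suppose that $\alpha\to0$, the type is II and $p\ge1$. Then $|g_1|\to0$ and $|g_2|\to\frac4\pi$. If $p=1$, then $\lambda(\fs_1)=\kappa-\frac2\pi\eps+o(\eps)$, and all other components are at least $\kappa-o(\eps)$. If $p\ge2$, then $\lambda(\fs_2)=\kappa+\frac\mu2-\frac4\pi\eps+o(\delta)$, while $\ft,\fx_1,\fy_k$ and $\fm$ are at least $\kappa-\frac2\pi\eps-o(\eps)$. Also $\fs_2$ lies below $\fs_1$ because $J(0)<0$, and below $\fx_2$ by Lemma \ref{lem:rot}.

Row 7 now follows from Lemma \ref{lem:select}(a).

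\subsection{Two extremal problems}
The first lemma is the classical description of the samples of extreme skewness and kurtosis; compare \cite{AFeq} for the cubic.

\begin{lemma}\label{lem:moments}
On the unit sphere of $\{v\in\RR^n:\sum v_i=0\}$, let $v^{(i)}$ be the point with largest $i$th coordinate. For $n\ge3$ the maximizers of $\sum v_i^3$ are the points $v^{(i)}$. For $n\ge4$ the maximizers of $\sum v_i^4$ are the points $\pm v^{(i)}$. All are nondegenerate and have isotropy $S_{n-1}\times S_1$.
\end{lemma}

\begin{proof}
The point $v^{(i)}$ has one coordinate $u_1=\sqrt{1-1/n}$, and the others equal $u_2=-1/\sqrt{n(n-1)}$. On the sphere, $\sum(v_i-u_1)(v_i-u_2)^2$ differs from $\sum v_i^3$ by a constant. It is at most $0$, with equality only at the points $v^{(i)}$.

The maximum $\theta$ of $\sum v_i^4$ is at least the value at $v^{(1)}$, so $\theta\ge\frac7{12}$. At a maximizer the coordinates are roots of a cubic $x^3-\theta x-\theta'$. Three distinct roots would have sum of squares $2\theta>1$, so at most two values occur. Since $\max v_i^2\ge\theta>\frac12$, one of them occurs only once. So the maximizer is some $\pm v^{(i)}$.

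On the tangent space at $v^{(i)}$, the two Hessians are the scalars $6u_2-3\sum v_j^3<0$ and $12u_2^2-4\theta<0$.
\end{proof}

Let $\mathcal W$ be the space of $n\times n$ matrices $Y$ for which $Y'$ is skew. Put $\Pi_j(Y)=\sum_i|Y_i'|^j$.

\begin{lemma}\label{lem:skew}
There are absolute constants $n_0$ and $\eta_0>0$ with the following property. Let $n\ge n_0$ and $j\in\{3,4\}$. Let $V_0\subseteq\mathcal W$ be an $S_n$-invariant subspace containing all skew matrices with zero row sums. Let $\Psi$ be an invariant function on the unit sphere of $V_0$, within $\eta_0$ of $-\Pi_j$ in $C^2$. Then the global minimizers of $\Psi$ are nondegenerate and form a single orbit, with isotropy $S_{n-2}\times S_1^2$.
\end{lemma}

\begin{proof}
Let $Y\in\mathcal W$ be a unit matrix, and put $m_i=|Y_i'|^2$ and $\theta=2^{1-j/2}$. Skewness gives $m_i\le\frac12$. So
\[
\theta-\Pi_j(Y)=\theta\Big(1-\sum_im_i\Big)+\sum_im_i\big(\theta-m_i^{j/2-1}\big)
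\]
is a sum of nonnegative terms. If it is small, then two of the $m_i$, say $m_k$ and $m_l$, are near $\frac12$, and the remaining mass is small. By skewness, $Y$ is then near $A_{kl}=(e_ke_l^\top-e_le_k^\top)/\sqrt2$ or near $A_{lk}$. These estimates are uniform in $n$.

Let $Z\in\mathcal W$ be a unit matrix orthogonal to $A_{kl}$. Then $Z_{kl}=0$, so $|Z_k'|^2+|Z_l'|^2\le\frac12$. The second derivative of $\Pi_j$ at $A_{kl}$ along the great circle through $Z$ is
\[
j\theta\big(|Z_k'|^2+|Z_l'|^2-1\big)\le-j\theta/2 .
\]
The Hessian of $\Pi_j$ is Lipschitz on the unit ball, with an absolute constant. So there are disjoint spherical caps around the $A_{kl}$, of an absolute radius, on which $-\Pi_j$ is uniformly geodesically convex. Their intersections with $V_0$ are geodesically convex, and $\Psi$ is uniformly convex on them if $\eta_0$ is small.

Conjugating $A_{kl}$ by $I-\one\one^\top/n$ gives an element of $V_0$ within $O(n^{-1/2})$ of $A_{kl}$. So if $n_0$ is large and $\eta_0$ is small, every global minimizer of $\Psi$ lies in a cap. Each cap contains at most one, and $S_n$ permutes the caps transitively. Hence each cap contains exactly one, and its isotropy group is the stabilizer of the ordered pair $(k,l)$.
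\end{proof}

\subsection{Rows 1 to 6}\label{sec:rows}

\emph{Row 3.} Here $U=I$, and \eqref{F} gives exactly
\[
Q(Y)=\tfrac{\pi d}2|Y^\top a|^2+(\tr Y)^2+\tfrac12\|(Y+Y^\top)'\|^2 .
\]
On $\mathcal W$ we have $\tr Y=\one^\top Y\one$. So $V_0=\{Y\in\mathcal W:Y^\top a=0\}\cong\fx_1+\fs_1$. By \eqref{F} we are in situation (i) of Lemma \ref{lem:select}. The function $f_3$ is $-\frac23\Pi_3$ plus a cubic polynomial. Each term of this polynomial has a factor $\tr Y$ or an entry of $(Y+Y^\top)'$, so it vanishes on $V_0$. Thus $\Psi=-\frac23\Pi_3$, and Lemmas \ref{lem:select} and \ref{lem:skew} give the isotropy. An equivariant injection of a nonempty set into a single orbit is onto, which gives the count $d(d-1)$.

\medskip
\emph{The reduced quartic.} In the remaining rows $V_0$ is a copy of $\fx_k$, with $k=1$, or of $\fs_k$. Put $n=n_k$. For $i\in B_k$, put $m_i=|Y_i|^2$ in the first case, and $m_i=v_i^2$, where $Y=Y(v)$, in the second. Then $\sum m_i=1$ on $S$. Let $n\ge3$. Under the stabilizer of $i$, the space $V_0$ splits into two inequivalent absolutely irreducible representations. So every quadratic form on $V_0$ that is invariant under this stabilizer is, on $S$, an affine function of $m_i$. In particular,
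\[
|Y_i'|^2-c_i^2=A'm_i+\text{const}\qquad(i\in B_k)
\]
for some $A'$. For $i\notin B_k$ the same quantity is constant on $S$.

Suppose that $n\ge4$ and that $F_3$ vanishes on $V_0$. We claim that the function in Lemma \ref{lem:select}(ii) is
\begin{equation}\label{Psi}
\Psi=-K\sum_{i\in B_k}m_i^2+\text{const}+\Psi',\qquad K\gtrsim A'^2/\eps,
\end{equation}
where $\Psi'$ is an invariant quartic form that is $O(1)$ on $S$. By \eqref{F4} and $|U_i'|=O(\eps)$, the term $F_4$ has this form.

It remains to treat $-\frac14\ip{\nabla F_3}{(H-\lambda)^{-1}\nabla F_3}$, which is a sum over isotypic components. The map $\nabla F_3$ is quadratic and equivariant on $V_0$. Its values are fixed by the permutations of the other block, so only $\ft,\fs_k,\fx_k,\fy_k$ can occur.
\begin{itemize}[leftmargin=*]
\item The $\ft$-part is constant on $S$.
\item The $\fx_k$-part vanishes. If $V_0=\fx_k$, this is because $F_3|_{V_0}=0$. If $V_0\cong\fs_k$, it is because $\mathrm{Sym}^2\fs_k=\ft+\fs_k+\fy_k$.
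\item The $\fs_k$-part is a linear equivariant image of $(m_i-1/n)_i\in H_k$. Since $H-\lambda$ is positive on $V_0^\perp$, it contributes $-K'(\sum m_i^2-1/n)$ with $K'\ge0$.
\item The $\fy_k$-part is $O(1)$, because $F_3$ has norm $O(1)$ on $\ft^\perp$ by \eqref{F3}. Since $H-\lambda\ge1$ on $\fy_k$, it contributes $O(1)$.
\end{itemize}
This proves \eqref{Psi}. The small spectral gaps need not be estimated, since they only change the constant or increase $K$.

\medskip
\emph{Row 1.} There is no nonzero invariant cubic on $\fx_1$. Indeed, invariant cubics are spanned by unrestricted sums of products $Y_{i_1j_1}Y_{i_2j_2}Y_{i_3j_3}$, indexed by multigraphs with three edges. A loop or a vertex of degree one makes the sum vanish. The two remaining sums are $\tr Y^3$ and $\sum Y_{ij}^3$, which vanish by skewness. So \eqref{Psi} holds. Here $c_i=0$, so $A'=1$. By polarization, $\Psi'$ has $C^2$ norm $O(1)$. Up to an additive constant, $\Psi/K$ is therefore within $O(\eps)$ of $-\Pi_4$ in $C^2$. Lemmas \ref{lem:select} and \ref{lem:skew} give the isotropy and the count.

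\medskip
\emph{Rows 2, 4, 5 and 6.} Here $V_0\cong\fs_k$, and we must show that the factor $S_n$ breaks to $S_{n-1}\times S_1$. If $n=2$, then $S$ consists of two points with this isotropy, and Lemma \ref{lem:select}(i) applies. Let $n\ge3$. Every invariant cubic on $H_k$ is a multiple of $\sum v_i^3$. If $F_3|_{V_0}\ne0$, then Lemmas \ref{lem:select}(i) and \ref{lem:moments} finish the proof. So assume that $F_3|_{V_0}=0$.

By symmetry $c_i=cv_i$ for a constant $c$, and $|Y_i'|^2=Av_i^2+\text{const}$ on $S$ for $i\in B_k$. By Lemma \ref{lem:std}, $A=|y^*|^2+o(1)\gtrsim1$. Up to $o(1)$, we have $N=wv^\top+vw^\top$ and $YY^\top=\xi^2a^\perp a^{\perp\top}+|y|^2vv^\top$, and these two matrices are orthogonal. Hence \eqref{F3} gives
\[
0=F_3(Y(v))=-c\big(A-\tfrac13c^2\big)\sum v_i^3+o(1).
\]
So $c^2$ is within $o(1)$ of $0$ or of $3A$. In both cases $|A'|=|A-c^2|\gtrsim1$.

Let $n\ge4$. Then \eqref{Psi} holds with $K\gtrsim1/\eps$. On $S$, the invariant quartic $\Psi'$ is an affine function of $\sum v_i^4$. Its slope is $O(1)$, since $\sum v_i^4$ takes both values $\frac14$ and $\frac7{12}$. So $\Psi$ is a constant minus a positive multiple of $\sum v_i^4$. Lemmas \ref{lem:select}(ii) and \ref{lem:moments} finish the proof.

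It remains to exclude $F_3|_{V_0}=0$ when $n=3$, that is, for type II with $k=2$ and $p=3$. We use the notation of the proof of Lemma \ref{lem:std}. Now $\delta\asymp\tau\asymp\eps$, $w=O(\eps)$ and $\zeta=O(\eps^{1/2})$. By \eqref{stdsmall}, $\Lambda=\eps|g_2|+O(\eps^2)$. Since $\|b^\perp\|_1=O(1)$, \eqref{approx} shows that $(\bar U-\hat U)b^\perp$ has entries $O(\eps^3)$. It follows that $y=-\xi b^\perp+O(|w|+\eps^2)$. Using $\ip{g_2}{b^\perp}=-\gamma\tau$, we get for $i\in B_2$
\begin{equation}\label{c3}
|U_i'|\,c_i=v_i\big((\bar U-I)y\big)_i+O(\eps^3)=\eps\,\xi\gamma\tau\,v_i+O(\eps|w|+\eps^3).
\end{equation}
In particular $c_i=O(\eps)$, and so $\ip{g_2}{Y_i'}=O(\eps)$. The rows of $\tilde Y$ vanish outside $B_2$. Hence
\[
\Theta(Y,\tilde Y)=|g_2|\ip Y{\tilde Y}+O(\eps^{1/2}|w|).
\]
The two main terms on the right of \eqref{test} therefore cancel, and we obtain $w=O(\eps^{3/2})$. By \eqref{Nw}, $N=O(\eps^{3/2})$. By \eqref{c3}, $|c|\asymp\eps$. Now \eqref{F3} reads
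\[
F_3(Y(v))=-cA\sum v_i^3+O(\eps^{3/2}),
\]
which is nonzero at $v^{(1)}$ for large $d$. This contradiction completes the proof of Theorem \ref{thm:arcs}. \qed

\end{document}
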